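# Optimal Partition Kernels and the Asymptotic Limits of Isolation Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Isolation Kernel Density Estimator (`IKDE`) obtains its kernel from random partitionings. This paper determines how much data a better choice of partitionings can save, as measured by asymptotic mean integrated squared error. Among translation invariant kernels with finite second moments, we find two exact optima. For convex cells, in every dimension d, the optimum is the autocorrelation of a ball. For arbitrary non-negative feature maps, it is the autocorrelation of a sphere if and only if d ≥ 5. As d → ∞, the data independent Voronoi `IKDE` with infinitely many partitionings needs about 1.089 and 1.266 times as much data as these optima. For d ≥ 5, the second optimum also gives the sharp minimax constant of partition ensembles over a second-order Sobolev ball on the torus, without assuming translation invariance. This lower bound also holds for the normalized adaptive Voronoi `IKDE` when its sites come from an independent sample.**

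***Index Terms*—Isolation Kernel, Kernel Density Estimation, Optimal Kernel, Minimax Lower Bound**

## I. Introduction

A kernel density estimator (KDE) answers queries quickly when its kernel is the probability that two points share a cell of a random partitioning, because cell counts can then replace the data. Ting, Washio, Wells and Zhang [1] built `IKDE` on this principle. They bounded the bias and variance of its data independent Voronoi version, and noted that other isolation mechanisms can be used. We ask how much the best mechanism would gain.

Three lines of work bear on this question. First, the Epanechnikov kernel is optimal among all non-negative kernels [2], [3]. It is not positive definite, so no partitioning produces it.

Second, particular partitionings have been analysed. Shifted grids give the triangular kernel [4], Mondrian partitionings give the Laplacian kernel [5], and bin shapes have been compared for a single planar histogram [6].

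Third, optimal convergence rates are known for several random partition regression estimators [7]–[9]. A rate does not distinguish between kernels whose data requirements differ by a factor exponential in the dimension.

None of these identifies the best partition kernel. Our approach is to optimize over all of them at once. The problem reduces to an inequality for a random walk with three unit steps, and that inequality holds from dimension five onwards.

Our contributions are as follows. The first three concern translation invariant kernels with finite second moments.

1) Finding the optimal kernel for non-negative feature maps when $d\ge5$, and a small change to Isolation Kernel that approaches it (Theorem 1).
2) Finding the optimal kernel for convex cells in every dimension (Theorem 2).
3) Showing that, as $d\to\infty$, these optima save about 21% and 8% of the data needed by the data independent Voronoi Isolation Kernel (Theorem 3).
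4) Deriving, for $d\ge5$, the sharp minimax constant of data independent partition ensembles on the torus. Drawing Voronoi sites from an independent sample of the data does not lower it (Theorem 4 and Proposition 1).

Sections II and III define the criterion and the kernels. Sections IV–VI present the results, and the longer proofs are in the Appendix.

## II. Efficiency of kernel density estimation

In this paper, a *kernel* on $\mathbb R^d$ is an even probability density $K$ with finite covariance matrix $\Sigma_K$. Its *sample cost* is
$$J(K)=\sqrt{\det\Sigma_K}\int K^2 .$$
This quantity is invariant under invertible linear changes of variable. If $\kappa\ge 0$ is not normalized, $J(\kappa)$ means $J(\kappa/\!\int\!\kappa)$.

Suppose $\Sigma_K=\mu I$ and the target density $f$ has $\|\Delta f\|_2=L$. With $n$ points, the asymptotic mean integrated squared error of the KDE at its best bandwidth is [3]
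$$\mathcal R_n(J)=\min_{\mu>0}\Big(\frac{L^2\mu^2}{4}+\frac{J}{n\mu^{d/2}}\Big)=\frac{(d+4)L^2}{4d}\Big(\frac{dJ}{nL^2}\Big)^{\frac4{d+4}},\tag{1}$$
where $J=J(K)$. The sample size needed for a given small error is therefore proportional to $J(K)$.

*Contrast with earlier approaches.* Hashing-based KDEs [10], [11] fix a kernel and approximate its sums. Epanechnikov [2] minimizes $J$ without a computational constraint. We minimize $J$ subject to the structure that makes hashing possible.

## III. Isolation Kernel and non-negative feature maps

**Definition 1.** *A function $\kappa(x,y)$ has a **non-negative feature map** if*
$$\kappa(x,y)=\int\phi_w(x)\phi_w(y)\,d\pi(w)$$
*for a σ-finite measure $\pi$ and a jointly measurable $\phi\ge0$. It has **convex cells** if each $\phi_w$ can be taken to be a multiple of the indicator of a convex set. For a kernel $K$, these terms refer to $K(x-y)$.*

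Every random partitioning gives such a map, with the indicators of its cells as features. The definition also allows weighted cells, overlapping cells and points that belong to no cell.

Let $v$ be the volume of the unit ball.

**Definition 2.** *Draw sites from a Poisson process of intensity $1/v$ on $\mathbb R^d$. For $R\ge0$, assign each point to the nearest of the sites that lie at distance at least $R$ from it. Let $\kappa_R(x-y)$ be the probability that $x$ and $y$ receive the same site.*

Up to scale, $\kappa_0$ is the data independent Voronoi Isolation Kernel analysed in [1], with infinitely many partitionings.

We normalize $\kappa_0$ by its integral, which is the mean volume of the cell containing a given point. Equation (5) of [1] uses the mean volume of a typical cell instead. That volume is strictly smaller, by (7) below, so the correction is needed for consistency.

## IV. The optimal kernels

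Let $\sigma$ and $b$ be the uniform probability measures on the unit sphere and the unit ball. For $d\ge3$, $\sigma*\sigma$ has density
$$K_*(x)\propto |x|^{-1}(4-|x|^2)^{(d-3)/2},\qquad |x|<2,$$
and covariance $(2/d)I$. Two beta integrals give
$$J_d^*:=J(K_*)=\Big(\frac2d\Big)^{d/2}\,\frac{2^{1-d}\,B(\frac d2-1,\,d-2)}{d\,v\,B(\frac{d-1}2,\frac{d-1}2)^2}.\tag{2}$$

**Theorem 1.** *Let $d\ge5$. Every kernel $K$ with a non-negative feature map satisfies $J(K)\ge J_d^*$. The bound is sharp, since $J(\kappa_R)\to J_d^*$ as $R\to\infty$. For $d\le4$, $\sigma*\sigma$ is not optimal.*

**Theorem 2.** *Let $d\ge1$. The minimum of $J(K)$ over kernels with convex cells is $J(b*b)$.*

### A. Reduction to one radial measure

Integrals and norms of Fourier transforms are taken with respect to $d\xi/(2\pi)^d$. Thus $\|u*u\|_2^2=\|\hat u\|_4^4$.

**Lemma 1.** *Let $K$ have a non-negative feature map, with $J(K)<\infty$, and let $\epsilon>0$. There is a rotation invariant probability measure $u$ with $J(u*u)\le J(K)+\epsilon$. If $K$ has convex cells, $u$ can be taken to be a mixture of uniform distributions on centred balls.*

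*Proof.* Let $Q=[0,M]^d$. Then
$$K_M(x):=K(x)\prod_j\Big(1-\frac{|x_j|}M\Big)_+=M^{-d}\iint(\phi_w1_Q)(y+x)\,(\phi_w1_Q)(y)\,dy\,d\pi(w).$$
Since $K_M\uparrow K$, we can fix $M$ with $J(K_M)\le J(K)+\epsilon$.

After normalization, $K_M$ is the density of $X-X'$, where $X$ and $X'$ are independent given a random $w$, each with density proportional to $\phi_w1_Q$. Subtract their common conditional mean. Then apply a linear map so that $X-X'$ has covariance $(2/d)I$. Now $\mathbb E|X|^2=1$.

Let $u$ be the law of $X$ after an independent uniform rotation, or a random sign if $d=1$. Then $u*u$ also has covariance $(2/d)I$. The characteristic function of $X-X'$ is
$$\mathbb E\,\big|\mathbb E[e^{i\xi\cdot X}\mid w]\big|^2 .$$
By Jensen's inequality, its mean over the sphere of radius $|\xi|$ is at least $\hat u(\xi)^2$. Its mean square is therefore at least $\hat u(\xi)^4$, and Plancherel's theorem gives $J(u*u)\le J(K_M)$.

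For convex cells, $X$ is conditionally uniform on a convex set containing the origin. The spherical average of its density is non-increasing in the radius, so $u$ is a mixture of centred balls. □

### B. The three-step random walk

For $d\ge3$, write the density of $\sigma*\sigma*\sigma$ as $F_d(|x|^2)$. It vanishes for $|x|\ge3$. Borwein, Straub and Vignat [12, Section 4] found the density of the length of this walk. Dividing it by the area of the sphere gives, for $0\le s\le9$,
$$F_d(s)=c_d\,\frac{(9-s)^{d-2}}{3+s}\,H(z(s)),\qquad H(z)={}_2F_1\big(\tfrac13,\tfrac23;\tfrac d2;z\big),\tag{3}$$
where $c_d>0$ and
$$z(s)=\frac{s(9-s)^2}{(3+s)^3}=1-\frac{27(1-s)^2}{(3+s)^3}.$$

**Lemma 2.** *(a) For $d\ge3$, $F_d$ is non-increasing.*

*(b) For $d\ge5$ and all $s\ge0$,*
$$F_d(s)\ge F_d(1)\Big(1-\frac d8(s-1)\Big).$$

The proof is in Appendix A.

### C. Proofs of the optimality theorems

Let $\rho=b$, or let $\rho=\sigma$ with $d\ge4$. Then $\hat\rho^3$ is integrable. For any symmetric probability measure $u$, Hölder's inequality and Fourier inversion give
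$$\|\hat u\|_4\,\|\hat\rho\|_4^3\ \ge\ \int\hat u\,\hat\rho^3=\int\rho^{*3}\,du,\tag{4}$$
with equality when $u=\rho$.

*Proof of Theorem 1.* Take $u$ from Lemma 1, scaled so that $\int|x|^2du=1$. Lemma 2(b) gives $\int\sigma^{*3}du\ge F_d(1)=\|\hat\sigma\|_4^4$. By (4), $\|\hat u\|_4\ge\|\hat\sigma\|_4$, so $J(u*u)\ge J_d^*$. Letting $\epsilon\to0$ proves the bound. The limit of $J(\kappa_R)$ is proved in Appendix B.

For $d\le2$, $\sigma*\sigma$ has no square integrable density. For $d=3$, the product triangular kernel has cost $(2/27)^{3/2}=(8\pi/27)J_3^*<J_3^*$.

For $d=4$, we have $H'(z)\to\infty$ as $z\uparrow1$. Hence $(H(1)-H(z(s)))/(s-1)^2\to\infty$ as $s\to1$. By (3), for small $\eta>0$,
$$F_4(1+\eta)+F_4(1-\eta)<2F_4(1).$$
Move mass $\epsilon/2$ from the unit sphere to each of the spheres with squared radii $1\pm\eta$. The resulting measure $u$ has the same second moment as $\sigma$. By the identity in (4), the derivative of $\|\hat u\|_4^4$ at $\epsilon=0$ is negative. Thus $J(u*u)<J_4^*$ for small $\epsilon$. After slightly mollifying $u$, its translates form a non-negative feature map and the strict inequality remains. □

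*Proof of Theorem 2.* The uniform measure on the sphere in $\mathbb R^{d+2}$ projects onto $b$. Therefore
$$b^{*3}(x)=G(|x|^2),\qquad G(s)=\pi\int_s^\infty F_{d+2}(s')\,ds'.$$
The function $G$ is convex by Lemma 2(a).

After scaling, the measure $u$ of Lemma 1 is the law of $\sqrt\zeta\,X$, where $X\sim b$ and $\zeta$ is independent of $X$ with mean 1. It has the same covariance as $b$. Jensen's inequality gives
$$\int b^{*3}du=\mathbb E\,G(\zeta|X|^2)\ge\mathbb E\,G(|X|^2)=\|\hat b\|_4^4 .$$
By (4), $J(u*u)\ge J(b*b)$. Equality is attained by using as cells the unit balls centred on a uniformly shifted copy of $2\mathbb Z^d$. □

## V. Data independent IKDE is nearly optimal in high dimension

**Theorem 3.** *Let $\gamma$ be Euler's constant. As $d\to\infty$,*
$$\frac{J(\kappa_0)}{J_d^*}\to\Gamma(\tfrac34)^4e^{-\gamma}\approx1.266,\qquad \frac{J(\kappa_0)}{J(b*b)}\to\Gamma(\tfrac74)^4e^{1-\gamma}\approx1.089 .$$

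The proof is in Appendix B.

*Relation to other kernels.* The Gaussian kernel has cost $(4\pi)^{-d/2}$. By (2) and Stirling's formula, its ratio to $J_d^*$ is asymptotic to
$$\frac{64}{27\sqrt6}\Big(\frac{27e}{64}\Big)^{d/2},$$
which grows like $1.07^d$. Replacing the Gaussian kernel by $\kappa_0$ thus reduces the sample cost exponentially. Replacing $\kappa_0$ by any other translation invariant partition kernel gains only a bounded factor. Table I lists values computed from the closed forms.

TABLE I: Sample cost relative to the Epanechnikov kernel.

| Kernel | $d=5$ | $d=10$ | $d=20$ | $d=50$ |
|---|---|---|---|---|
| Optimum of Theorem 1 | 1.08 | 1.32 | 2.37 | 20.4 |
| Product triangular (shifted grid) | 1.23 | 1.78 | 4.44 | 101 |
| Gaussian | 1.47 | 2.55 | 9.09 | 607 |
| Product Laplacian (Mondrian) | 4.54 | 24.4 | 831 | $4.9\times10^7$ |

## VI. A minimax bound without translation invariance

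Formula (1) assumes a translation invariant kernel of fixed shape. We now remove both assumptions. To avoid boundary effects we work on the torus $\mathbb R^d/\mathbb Z^d$. Let $\mathcal F$ be the set of densities with $\|\Delta f\|_2\le L$, where $L>0$ is fixed.

Given independent $Y_1,\dots,Y_n\sim f$, consider
$$\tilde f(x)=\frac1n\sum_{i=1}^n\kappa(x,Y_i),$$
where $\kappa\ge0$ is random and independent of the $Y_i$. Its law may depend on $n$. It may also depend on $f$, for example through sampled sites. Write $\kappa^f$ for its mean, so that $\kappa^1$ is the mean under the uniform density. We impose two conditions.

- **(i)** $\kappa^1$ has a non-negative feature map.
- **(ii)** If $\|f-1\|_\infty\le a\le\frac12$, then for every $x$ the function $(\kappa^f-\kappa^1)(x,\cdot)$ has integral zero and $L^1$ norm at most $\omega(a)$. Here $\omega$ does not depend on $n$, and $\omega(a)\to0$ as $a\to0$.

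Every data independent ensemble of partitionings with non-negative cell weights satisfies both, with $\omega=0$.

**Theorem 4.** *Let $d\ge5$. Every sequence of estimators satisfying (i) and (ii) has*
$$\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|_2^2\ \ge\ (1-o(1))\,\mathcal R_n(J_d^*)\qquad(n\to\infty).$$
*Some sequence of finite data independent ensembles attains this bound asymptotically.*

The proof is in Appendix C.

The adaptive Voronoi `IKDE` draws its $\psi$ sites from $f$. Let $\theta(x)$ be the cell containing $x$. The probability mass of $\theta(x)$, multiplied by $\psi$, has a limit law that does not depend on $f$ [13]. Estimating a density therefore requires normalizing by volume, which can be done in two natural ways.

**Proposition 1.** *Let each partitioning use $\psi$ independent sites drawn from $f$, independently of the $Y_i$. For any choices of $\psi=\psi_n$ and $t=t_n$, both*
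$$\kappa(x,y)=\frac1t\sum_{i=1}^t\frac{1(y\in\theta_i(x))}{|\theta_i(x)|}\qquad\text{and}\qquad\kappa(x,y)=\frac{\mathbb P(y\in\theta(x))}{\mathbb E|\theta(x)|}$$
*satisfy (i) and (ii).*

The proof is in Appendix D.

## VII. Discussion

The closest extremal problem we know minimizes $\|u*u\|_2$ over densities on an interval. Green [14] and White [15] bound it through the fourth moment of the Fourier transform, and (4) uses the same kind of duality. Here the variance constraint and rotation invariance lead to an exact solution.

Alishahi and Sharifitabar [16] proved that the volume of a typical Poisson–Voronoi cell concentrates in high dimension. Theorem 3 relies on the same effect, namely that the empty balls around two points of a cell barely overlap. We need that effect in $L^2$ as well as in mean.

All our comparisons let $n\to\infty$ at fixed $d$, and we do not optimize the number of partitionings. Theorem 4 is a worst-case statement, so adaptive sites may still help on particular densities. Proposition 1 does not cover reusing one dataset for both sites and counts, as the experiments in [1] do. We have not determined the optimum over all non-negative feature maps for $d\le4$.

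## VIII. Conclusions

The best translation invariant partition kernel is explicit for convex cells in every dimension, and for arbitrary cells when $d\ge5$. As the dimension grows, the data independent Voronoi Isolation Kernel stays within factors of about 1.089 and 1.266 of these optima. For $d\ge5$, the minimax constant on the torus is lowered neither by dropping translation invariance nor by drawing Voronoi sites from an independent sample of the data.

## References

[1] K. M. Ting, T. Washio, J. R. Wells, and H. Zhang, "Isolation kernel density estimation," in *Proc. IEEE ICDM*, 2021.

[2] V. A. Epanechnikov, "Non-parametric estimation of a multivariate probability density," *Theory Probab. Appl.*, vol. 14, 1969.

[3] D. W. Scott, *Multivariate Density Estimation*, 2nd ed. Wiley, 2015.

[4] D. W. Scott, "Averaged shifted histograms: effective nonparametric density estimators in several dimensions," *Ann. Statist.*, vol. 13, 1985.

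[5] M. Balog, B. Lakshminarayanan, Z. Ghahramani, D. M. Roy, and Y. W. Teh, "The Mondrian kernel," in *Proc. UAI*, 2016.

[6] D. W. Scott, "A note on choice of bivariate histogram bin shape," *J. Official Statistics*, vol. 4, 1988.

[7] J. Mourtada, S. Gaïffas, and E. Scornet, "Minimax optimal rates for Mondrian trees and forests," *Ann. Statist.*, vol. 48, 2020.

[8] E. O'Reilly and N. M. Tran, "Minimax rates for high-dimensional random tessellation forests," arXiv:2109.10541.

[9] J. Bettinger, F. Portier, and A. Saumard, "Pointwise convergence of purely random partition estimators: from random trees to prototype rules," arXiv:2608.08360.

[10] A. Backurs, P. Indyk, and T. Wagner, "Space and time efficient kernel density estimation in high dimensions," in *Proc. NeurIPS*, 2019.

[11] B. Coleman and A. Shrivastava, "Sub-linear RACE sketches for approximate kernel density estimation on streaming data," in *Proc. WWW*, 2020.

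[12] J. M. Borwein, A. Straub, and C. Vignat, "Densities of short uniform random walks in higher dimensions," *J. Math. Anal. Appl.*, vol. 437, 2016. arXiv:1508.04729.

[13] I. Gibbs and L. Chen, "Asymptotic properties of random Voronoi cells with arbitrary underlying density," *Adv. Appl. Probab.*, vol. 52, 2020.

[14] B. Green, "The number of squares and $B_h[g]$ sets," *Acta Arith.*, vol. 100, 2001.

[15] E. P. White, "An almost-tight $L^2$ autoconvolution inequality," arXiv:2210.16437.

[16] K. Alishahi and M. Sharifitabar, "Volume degeneracy of the typical cell and the chord length distribution for Poisson–Voronoi tessellations in high dimensions," *Adv. Appl. Probab.*, vol. 40, 2008.

## Appendix

### A. Proof of Lemma 2

Write $F=F_d$. It is continuous, because $H(1)<\infty$ for $d\ge3$.

*A differential equation.* On $(0,1)$ and on $(1,9)$,
$$(PF')'+PqF=0,\tag{5}$$
where
$$P(s)=s^{d/2}\,|(1-s)(9-s)|^{3-d},\qquad q(s)=\frac{(d-3)\big((d-4)s+d+4\big)}{2s(1-s)(9-s)} .$$

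To verify this, pull the hypergeometric equation back through (3). Its exponents are $\{0,1-\frac d2\}$ at $z=0$, $\{0,\frac d2-1\}$ at $z=1$ and $\{\frac13,\frac23\}$ at $z=\infty$. Since $z'(s)=27(1-s)(9-s)/(3+s)^4$, singularities can occur only at $s=0,1,9,\infty,-3$.

At $s=-3$ the transformed equation has holomorphic solutions vanishing to orders 0 and 1, so that point is ordinary. The remaining exponents are $\{0,1-\frac d2\}$ at $0$, $\{0,d-2\}$ at both $1$ and $9$, and $\{3-d,2-\frac d2\}$ at $\infty$. They determine a Heun equation up to its accessory parameter. That parameter is fixed by
$$\frac{F'(0)}{F(0)}=-\frac{(d-3)(d+4)}{9d},$$
which follows from (3). The result is (5).

*Part (a).* On $(0,1)$ we have $q\ge0$, so $PF'$ is non-increasing. It tends to 0 at $s=0$, so $F'\le0$. On $(1,9)$ we have $q\le0$, so $PF'$ is non-decreasing. By (3) it is negative near $s=9$, so again $F'\le0$.

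*Part (b) for $d\ge6$.* Put $\ell(s)=1-\frac d8(s-1)$ and $W=F'\ell-F\ell'$. By (5),
$$(PW)'=-PF\Big(q\ell+\frac{P'}{P}\ell'\Big)=-PF\,\frac{d(d-4)(d-6)s+d^3-4d-96}{16\,s(9-s)}<0\tag{6}$$
on both intervals.

Since $PW\to0$ at $s=0$, we have $W<0$ on $(0,1)$. At the zero $s_0=1+8/d$ of $\ell$, we have $W(s_0)=dF(s_0)/8>0$. Hence $W>0$ on $(1,s_0]$.

Now $(F/\ell)'=W/\ell^2$, so $F/\ell$ attains its minimum over $[0,s_0)$ at $s=1$. For $s\ge s_0$ the claim follows from $\ell\le0\le F$.

*Part (b) for $d=5$.* Averaging $K_*$ over a unit sphere whose centre has norm $r\in(0,3)$ gives
$$F(r^2)=\frac c{r^3}\int_{|r-1|}^{\min(2,r+1)}g(y)\,dy,$$
where $c>0$ and
$$g(y)=(4-y^2)\big((r+1)^2-y^2\big)\big(y^2-(r-1)^2\big).$$
With $s=r^2$, direct integration gives
$$\frac1{r^3}\int_{1-r}^{1+r}g=\frac{16}{105}(105-42s+s^2)=\frac{16}{105}\big(64\,\ell(s)+(s-1)^2\big).$$
For $r\le1$ the two ranges of integration coincide. For $1<r<3$, the first omits $[1-r,r-1]$ and $[2,r+1]$, where $g\le0$. Thus $F\ge F(1)\ell$ on $[0,9]$. Beyond that interval $\ell<0$. □

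### B. Proof of Theorem 3 and of sharpness in Theorem 1

**Lemma 3.** *Let $A>0$ have a fixed law with $\mathbb EA<\infty$ and $\mathbb EA^{-1/4}<\infty$. Let $u$ be the law of $A^{1/d}U$, where $U\sim\sigma$ is independent of $A$. As $d\to\infty$,*
$$\frac{\|\hat u\|_4}{\|\hat\sigma\|_4}\to\mathbb EA^{-1/4},\qquad\frac{J(u*u)}{J_d^*}\to(\mathbb EA^{-1/4})^4\,e^{\mathbb E\log A}.$$

*Proof.* We have $\|\hat\sigma(r\,\cdot)\|_4=r^{-d/4}\|\hat\sigma\|_4$. By Minkowski's inequality, the first ratio is at most $\mathbb EA^{-1/4}$. By (4), it is at least $\mathbb EF_d(A^{2/d})/F_d(1)$.

On $[0,1]$ we have $1\le H\le H(1)$, and Gauss's summation formula gives $H(1)\to1$. By (3), $F_d(A^{2/d})/F_d(1)\to A^{-1/4}$. Fatou's lemma now proves the first limit. The second follows because $(\mathbb EA^{2/d})^{d/2}\to e^{\mathbb E\log A}$. □

*A representation of $\kappa_R$.* Let $S(x,r)=\{y:R\le|y-x|<r\}$. A site $z$ at distance at least $R$ from both $0$ and $x$ is chosen by both exactly when $S(0,|z|)\cup S(x,|z-x|)$ contains no site. The Mecke formula gives
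$$\kappa_R(x)=\frac1v\int_{|z|,\,|z-x|\ge R}\exp\Big(-\frac{|S(0,|z|)\cup S(x,|z-x|)|}{v}\Big)\,dz .$$

Take independent $a_1,a_2\sim\mathrm{Exp}(1)$ and $U_1,U_2\sim\sigma$. Set
$$r_i=(R^d+a_i)^{1/d},\qquad Z=r_1U_1-r_2U_2,\qquad I=\frac{|S(0,r_1)\cap S(Z,r_2)|}{v}.$$
Polar coordinates for $z$ and $z-x$ show that, for every $g\ge0$,
$$\frac1v\int g\,\kappa_R=\mathbb E\big[g(Z)\,e^{I}\big].\tag{7}$$
The overlap $I$ depends only on $a_1$, $a_2$ and $\tau=U_1\cdot U_2$. It satisfies $0\le I\le(a_1+a_2)/2$, which justifies each use of dominated convergence below.

*An $L^2$ bound.* The density of $\tau$ is $p(\tau)\propto(1-\tau^2)^{(d-3)/2}$. For fixed $r_1,r_2$, the law of $Z$ weighted by $e^I$ has density
$$\frac{e^I\,p(\tau)}{d\,v\,r_1r_2\,|Z|^{d-2}} .$$
Also $|Z|^2\ge2r_1r_2(1-\tau)$, with equality when $r_1=r_2$. The squared $L^2$ norm of this density is therefore at most
$$(r_1r_2)^{-d/2}\,\|K_*\|_2^2\;\mathbb E_*e^{2I},$$
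where $\mathbb E_*$ averages $\tau$ against the probability density proportional to $(1+\tau)^{d-3}(1-\tau)^{(d-4)/2}$. Minkowski's inequality gives
$$\|\kappa_R/v\|_2\le\|K_*\|_2\;\mathbb E\big[(r_1r_2)^{-d/4}(\mathbb E_*e^{2I})^{1/2}\big].\tag{8}$$

*Sharpness in Theorem 1.* Fix $d\ge5$ and let $R\to\infty$. The ratio $I/a_1$ is the probability that a uniform point of $S(0,r_1)$ lies in $S(Z,r_2)$. After scaling by $1/R$, these shells shrink to unit spheres, whose centres are distinct when $\tau<1$. Hence $I\to0$ whenever $\tau<1$.

By (7), the mass of $\kappa_R/v$ tends to 1 and its second moment is $(2+o(1))R^2$. Since $r_i\ge R$, (8) gives
$$\|\kappa_R/v\|_2^2\le(1+o(1))R^{-d}\|K_*\|_2^2.$$
The kernel is radial, so $\limsup J(\kappa_R)\le J_d^*$. The lower bound already proved gives convergence. □

*Proof of Theorem 3.* Let $R=0$, and take $u$ from Lemma 3 with $A\sim\mathrm{Exp}(1)$. Then $Z$ has law $u*u$, and (7) gives $\kappa_0/v\ge u*u$.

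By the parallelogram law, every $y\in S(0,r_1)\cap S(Z,r_2)$ satisfies
$$|y-Z/2|^2\le\tfrac14(r_1^2+r_2^2+2r_1r_2\tau).$$
If $\tau\le\frac12$, the right side is at most $\frac34\max_i r_i^2$, and so
$$I\le(3/4)^{d/2}(a_1+a_2).\tag{9}$$

Under $\mathbb E_*$, $\tau$ has mean $\frac13$ and variance $O(1/d)$. By (9), $\mathbb E_*e^{2I}\to1$ for fixed $a_1,a_2$. The expectation in (8) therefore tends to $\mathbb E(a_1a_2)^{-1/4}=\Gamma(\frac34)^2$. Together with $\kappa_0/v\ge u*u$ and Lemma 3, this gives $\|\kappa_0/v\|_2\sim\|u*u\|_2$.

Next, (9) and $e^I-1\le Ie^I$ give
$$0\le e^I-1\le\big((3/4)^{d/2}+1(\tau>\tfrac12)\big)(a_1+a_2)\,e^{(a_1+a_2)/2}.$$
The spherical cap bound gives $\mathbb P(\tau>\frac12)\le e^{-d/8}$, and $|Z|^2\le4+2a_1+2a_2$. By (7), the mass and second moment of $\kappa_0/v$ differ from those of $u*u$ by $O(e^{-d/8})$. These errors remain negligible after taking powers of order $d$. Hence $J(\kappa_0)\sim J(u*u)$, and Lemma 3 gives the first limit.

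Finally, Lemma 3 with $A$ uniform on $(0,1)$ gives $J(b*b)/J_d^*\to(4/3)^4/e$. Dividing gives the second limit. □

### C. Proof of Theorem 4

*Lower bound.* By Jensen's inequality we may replace $\kappa$ by $\kappa^f$. Let $T_f$ be the integral operator with this kernel. The risk is
$$\|T_ff-f\|_2^2+\frac1n\Big(\iint\kappa^f(x,y)^2f(y)\,dx\,dy-\|T_ff\|_2^2\Big).\tag{10}$$
Put $h=n^{-1/(d+4)}$, so that $\mathcal R_n=h^4\mathcal R_1$. Suppose the maximal risk is at most $ch^4$ along a subsequence. We show that $c\ge\mathcal R_1(J_d^*)$.

*Step 1: variance.* Define $K^f(x)=\int\kappa^f(y+x,y)\,dy$. Then $\|K^f\|_2\le\|\kappa^f\|_2$.

Choose $\epsilon=\epsilon_n\to0$ with $\omega(h)\epsilon^{-d/2}\to0$. Let $\Lambda$ be the density of the difference of two independent uniform points in a cube of side $\epsilon h$, and put $K=K^1*\Lambda$. Averaging over translations and convolving with $\Lambda$ both preserve non-negative feature maps, so $K$ has one.

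If $\|f-1\|_\infty\le h$, condition (ii) and Young's inequality give
$$\|K\|_2\le\|K^f\|_2+\omega(h)\|\Lambda\|_2\le\|\kappa^f\|_2+o(h^{-d/2}).$$
Taking $f=1$ in (10) shows that $\int K\to1$ and $h^d\|K\|_2^2\le c+o(1)$. Pass to a subsequence on which $h^d\|K\|_2^2\to V$, and define $\mu\ge0$ by
$$c=V+L^2\mu^2/4 .$$
Uniformly over $f\in\mathcal F$ with $\|f-1\|_\infty\le h$, we have $\|T_ff\|_2=O(1)$. The variance term in (10) is then at least $(V-o(1))h^4$. Consequently
$$\|T_ff-f\|_2\le(L\mu/2+o(1))\,h^2.\tag{11}$$

*Step 2: bias.* Let $k$ be an integer such that $\xi=2\pi kh$ lies in a fixed compact subset of $(0,\infty)$. Put $a=\sqrt2Lh^2/\xi^2$, and let $\chi$ be one of $\chi_1=\cos2\pi kx_j$ and $\chi_2=\sin2\pi kx_j$. For large $n$ we have $a\le h$, and the densities $f=1\pm a\chi$ belong to $\mathcal F$. By (ii),
$$T_ff-f=(T_11-1)\pm a(T_1\chi-\chi)+O(a\,\omega(h)).$$
Subtracting the two versions and using (11) gives $a\|T_1\chi-\chi\|_2\le(L\mu/2+o(1))h^2$. Since $\|\chi_i\|_2^2=\frac12$,
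$$1-\int K^1\chi_1=\sum_{i=1}^2\langle\chi_i-T_1\chi_i,\chi_i\rangle\le\frac{\mu\xi^2}2+o(1).$$
Replacing $K^1$ by $K$ changes the left side by $o(1)$.

Define $K_n(x)=h^dK(hx)$ on the centred cube of side $1/h$, and $K_n=0$ elsewhere. Uniformly over these $\xi$, we have shown
$$\int K_n\to1,\qquad\int K_n^2\to V,\qquad\int(1-\cos\xi x_j)\,K_n\le\frac{\mu\xi^2}2+o(1).\tag{12}$$

*Step 3: localization.* Fix $M$ and put $N=\lceil1/(Mh)\rceil$. For $M\le|x_j|\le1/(2h)$, the average of $\cos2\pi khx_j$ over $N<k\le2N$ is at most $1/(2Nh|x_j|)\le\frac12$. Averaging (12) gives
$$\limsup_n\int_{|x_j|\ge M}K_n\le\frac{16\pi^2\mu}{M^2}.$$
Thus the $K_n$ are tight. The function
$$K_{n,M}(x)=K_n(x)\prod_j(1-|x_j|/M)_+$$
therefore has mass at least $m_M-o(1)$, where $m_M\to1$ as $M\to\infty$.

On its support, $1-\cos\xi x_j\ge\frac12\xi^2x_j^2(1-\xi^2M^2/12)$. Apply (12), letting $n\to\infty$ and then $\xi\to0$. This gives $\limsup_n\int x_j^2K_{n,M}\le\mu$.

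For large $n$, $K_{n,M}$ is the product of the rescaled periodic extension of $K$ and a triangular kernel. Both factors have non-negative feature maps on $\mathbb R^d$, so their product has one. Theorem 1 and Hadamard's determinant inequality yield
$$V\mu^{d/2}\ge m_M^{2+d/2}J_d^*.$$
Letting $M\to\infty$ gives $\mu>0$ and
$$c\ge J_d^*\mu^{-d/2}+L^2\mu^2/4\ge\mathcal R_1(J_d^*).$$

*Upper bound.* Let $u$ be uniform on the shell $1\le|x|\le1+\eta$. Minkowski's inequality gives $\|\hat u\|_4\le\|\hat\sigma\|_4$, so $J(u*u)\le(1+\eta)^dJ_d^*$.

Use as a cell $\theta$ a uniformly translated small copy of this shell, with weight $|\theta|^{-2}$, and give its complement weight zero. The mean kernel $K$ is a rescaling of $u*u$, with covariance $\mu I$, say. Since $0\le1-\hat K(\xi)\le\mu|\xi|^2/2$, its risk on $\mathcal F$ is at most
$$\frac{L^2\mu^2}4+\frac{J(u*u)}{n\mu^{d/2}}.$$
Choose $\mu$ as in (1) and let $\eta\to0$. For each $n$ the single-cell estimator is bounded, so averaging $t$ independent cells adds $O(1/t)$ to the risk, uniformly in $f$. A sufficiently large $t=t_n$ makes this term negligible. □

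### D. Proof of Proposition 1

Both kernels integrate to 1 in $y$. The first has features $1_\theta/\sqrt{|\theta|}$. The denominator of the second is constant when $f=1$. This proves (i) and the zero integral in (ii). Below, $c$ and $C$ are positive constants depending only on $d$.

Let $\|f-1\|_\infty\le a\le\frac12$, fix $x$, and put $r=(N/\psi)^{1/d}$ with $N\ge1$. Let $E$ be the event that every point of the ball $B(x,3r)$ has a site within distance $r$. If $r$ exceeds the diameter of the torus, $E$ always holds. Otherwise, covering $B(x,3r)$ by $C$ balls of radius $r/2$ gives $\mathbb P(E^c)\le Ce^{-cN}$.

A Voronoi cell contains the shortest paths from its points to its site. On $E$, the cell $\theta(x)$ therefore lies within distance $r$ of its site, and it is determined by the sites in $B(x,3r)$. Integrating the tail bound over $N$ also gives $\mathbb E|\theta(x)|^2\le C/\psi^2$.

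Couple each site drawn from $f$ maximally with a uniform site. The two configurations differ inside $B(x,3r)$ with probability at most
$$\psi\int_{B(x,3r)}|f-1|\le CaN.$$
Taking $N=a^{-1/2}$, the two cells containing $x$ differ with probability at most $C\sqrt a$. This proves (ii) for the first kernel.

For the second, the Cauchy–Schwarz inequality bounds the $L^1$ distance between the two numerators by $Ca^{1/4}/\psi$. Under the uniform density, the denominator equals $\mathbb E\sum_\theta|\theta|^2\ge1/\psi$. The normalized kernels are therefore within $Ca^{1/4}$ in $L^1$, which proves (ii). □
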